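# Explaining rare outcomes from histories: an all-or-nothing theorem via one-way functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A history explanation scores each action of a Reinforcement Learning agent by its effect on the probability of a predicate that holds at the end of the history. For a very specific predicate, all scores are tiny and sampling returns zeros. The known hardness results are worst-case, and ignore that the history is a typical run showing how the predicate was reached. We determine the complexity of the typical case for polynomial-time environments and policies, predicates that state the observed outcome, and explainers that are polynomial-size circuits. It depends exactly on the existence of one-way functions secure against circuits at infinitely many lengths. If there are none, all scores can be estimated with inverse-polynomial error relative to the probability of the predicate, however small that is. Otherwise, there is an environment, with all its randomness visible in the history, in which typically every choice is either almost necessary or almost irrelevant. At the secure lengths, and up to any prescribed inverse-polynomial advantage, the almost necessary choices are indistinguishable from a set drawn without looking at the history.

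## 1 Introduction

Agents trained by Reinforcement Learning (RL) act over many time steps, and their users often want to know which decisions led to a given result. Explainable RL addresses this need by, among other means, attaching an importance score to the steps of an episode [9, 20].

In History eXplanation via Predicates (HXP) [20], the result is a predicate true in the final state. An action is important if it makes this predicate more likely than the alternatives do. Exact scores are #P-hard to compute, which led Saulières, Cooper and Dupin de Saint-Cyr to Backward-HXP (B-HXP) [21]. This method works on short windows and obtains new predicates by fixing features of observed states. They report that such predicates soon become so specific that the scores are close to zero, and they leave the evaluation of actions for very specific predicates as an open problem.

A small score can still be informative. If an action gives the outcome probability $2^{-100}$ and every alternative gives it probability $0$, the action was necessary. There is also a reason to hope that this can be detected: the history is a typical run, and it shows one complete way of reaching the outcome. Worst-case hardness says nothing about this situation.

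We prove that there are only two possibilities.

- If one-way functions do not exist, the scores for observed outcomes can be estimated at the right scale on typical histories, in every polynomial-time environment.
- If they exist, there is such an environment in which the correct explanation is clear-cut, yet no efficient method can find it, or even tell it from a random one, beyond an inverse-polynomial advantage.

The first statement follows from known tools. The second is our main contribution. Its difficulty is that the explainer sees every coin tossed by the environment, so there is no secret key to exploit. From an arbitrary one-way function, we build a channel that either erases or transmits its input, such that someone who knows the input and all the coins cannot tell which happened.

Section 2 defines the problem and Section 3 proves the theorem. Section 4 draws consequences, including for predicates selected after inspecting the history. Section 5 discusses related work and Section 6 concludes.

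## 2 History explanations for rare outcomes

We consider Markov Decision Processes whose states are bit strings, each bit being a feature. The actions available in $s$ form the set $A(s)$, the transition function is $p$, and the policy $\pi$ is deterministic.

**Definition 1 (family).** A *family* gives, for each $n$, a Markov Decision Process, an initial state $s_0$, a policy $\pi$, a horizon $k$, and an *outcome map* $o$ from states to strings of a fixed length. The horizon and all lengths are polynomial in $n$. In time polynomial in $n$, one can compute $s_0,k,\pi,o$, list $A(s)$, and sample $p(\cdot\mid s,a)$ with fair coins. States record the time, and states at time $k$ are absorbing.

A history $H=(s_0,a_0,\dots,a_{k-1},s_k)$ is drawn by running $\pi$. The predicate to explain is $d_H(s):\ o(s)=o(s_k)$. When $o$ keeps some of the features, $d_H$ is the conjunction fixing them to their observed values.

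**Definition 2 (importance).** Let $Q_t(a)$ be the probability of ending in a state satisfying $d_H$ after playing $a$ in $s_t$ and then following $\pi$. Let $u_t=Q_t(a_t)$, which is positive. Step $t$ is a *choice* if $|A(s_t)|\ge2$, and its importance is
$$\mathrm{imp}_t=u_t-\operatorname*{avg}_{a\in A(s_t)\setminus\{a_t\}}Q_t(a).$$
The set of *decisive* choices is $D(H)=\{t:\mathrm{imp}_t>u_t/2\}$.

This is the score of [20, 21], for any look-ahead that reaches the end of the history.

**Definition 3 (explainer).** An *explainer* is a sequence of polynomial-size randomised circuits that read $H$. It is *$\varepsilon$-accurate* if, with probability at least $1-\varepsilon$ over $H$ and its own coins, it estimates every $Q_t(a)$ within $\varepsilon u_t$.

An explainer may be tailored to the agent by unlimited preprocessing. When all $u_t$ are at least inverse polynomial, sampling is already accurate, so the question concerns rare outcomes.

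Asymptotic statements are for all sufficiently large $n$. An *inverse polynomial* is a function $n^{-c}$ with $c$ a positive integer. A quantity is *negligible on* an infinite set $I\subseteq\mathbb N$ if its absolute value is below every inverse polynomial for large $n\in I$. Two sequences of distributions are *$\varepsilon$-indistinguishable on $I$* if every polynomial-size sequence of circuits accepts them with probabilities that differ by at most $\varepsilon$, for large $n\in I$.

**Definition 4 (one-way function).** A polynomial-time function $g$ is *one-way on $I$* if every polynomial-size sequence of circuits, given $g(w)$ for uniform $w\in\{0,1\}^n$, finds a preimage with probability negligible on $I$. We say that *one-way functions exist* if this holds for some $g$ and some infinite $I$.

The usual cryptographic assumption is the case $I=\mathbb N$. We use two classical results.

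**Fact 1 (Impagliazzo and Luby [15]).** If one-way functions do not exist, then for every polynomial-time $f$ on $\mathrm{poly}(n)$ uniform bits $R$ and every inverse polynomial $\delta$, there are polynomial-size randomised circuits $\mathrm{Inv}$ such that $(R,f(R))$ and $(\mathrm{Inv}(f(R)),f(R))$ are within total variation distance $\delta$.

This is the version for circuits and infinitely-often security. The reduction is black-box and works length by length.

**Fact 2 (Goldreich and Levin [7]).** Given oracle access to $T:\{0,1\}^n\to\{\pm1\}$ and $\delta>0$, one can output in time $\mathrm{poly}(n,1/\delta)$ a list which, with probability at least $1/2$, contains every $w$ such that $|\mathbb E_r[(-1)^{\langle r,w\rangle}T(r)]|\ge\delta$.

## 3 The all-or-nothing theorem

The following example shows how a fully visible history can conceal the importance of an action.

**Example 1.** Alice posts a parcel at one of two counters. Counter 0 prints a uniform tracking number $y\in\{0,1\}^n$. Counter 1 draws a uniform $w$, prints $f(w)$ if a bit $B(w)$ equals 1, and rejects the parcel otherwise. Here $f$ is a permutation. Alice goes to counter 0, and the predicate is "the tracking number is $y$". Then
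$$Q_0(0)=2^{-n},\qquad Q_0(1)=2^{-n}B(f^{-1}(y)).$$
Her choice was therefore either necessary or irrelevant. If $f$ is a one-way permutation with hard-core bit $B$, her history does not allow us to tell which efficiently.

One-way permutations are not known to follow from one-way functions, and the example depends on every number having exactly one preimage. An exact characterisation requires a different construction.

**Theorem 1.**

**(i)** If one-way functions do not exist, every family has an $\varepsilon$-accurate explainer for every inverse polynomial $\varepsilon$.

**(ii)** Let $g$ be one-way on $I$ and let $\varepsilon$ be an inverse polynomial. Let $m(n)\le\mathrm{poly}(n)$ and $1\le j(n)\le\log_2m$ be integers computable in time polynomial in $n$, and put $q=2^{-j}$. There is a family with two actions, a constant policy, $o$ the identity, and transitions that are deterministic or one fair coin toss. Its choices are the first $m$ steps, they share the same value $u_t=u$, and the following hold.

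- **(a)** With probability at least $1-\varepsilon$ over $H$, every sequence of $m$ actions that differs from the agent's somewhere in $D(H)$ reaches $d_H$ with probability at most $\varepsilon u$, and every other sequence reaches it with probability within $\varepsilon u$ of $u$. In particular, $\mathrm{imp}_t\ge(1-\varepsilon)u$ on $D(H)$ and $|\mathrm{imp}_t|\le\varepsilon u$ at the other choices.
- **(b)** Let $D^*$ contain each choice with probability $q$, independently of the other choices and of $H$. The laws of $D(H)$ and $D^*$ are within total variation distance $\varepsilon$. Moreover, $(H,D(H))$ and $(H,D^*)$ are $\varepsilon$-indistinguishable on $I$.

### 3.1 Explaining by inversion

**Lemma 1.** Suppose that one-way functions do not exist. For every polynomial-time sampler of pairs $(Y,B)$, with $B$ a bit, and every inverse polynomial $\delta$, polynomial-size circuits given $Y$ estimate $\Pr[B=1\mid Y]$ within $\delta$, except with probability $\delta$.

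*Proof.* Apply Fact 1, with error at most $\delta^2/4$, to the map from the sampler's coins to $Y$. By Markov's inequality, except with probability $\delta/2$ over $Y$, the law of $\mathrm{Inv}(Y)$ is within $\delta/2$ of the conditional law of the coins. Average $B$ over $O(\delta^{-2}\log(1/\delta))$ independent calls. ∎

*Proof of Theorem 1(i).* Let $P$ be a polynomially bounded power of two that exceeds the horizon, the outcome length and the number of actions. Put $\alpha=\varepsilon/(4P^2)$ and take an inverse polynomial $\delta\le\varepsilon\alpha^2/(12P)$. Each sampler below draws two indices $t,i$ uniformly below $P$, and gives a dummy output if they are out of range. Write $y=o(s_k)$.

We first estimate $u_t=\prod_i\Pr[y_i\mid s_t,y_{<i}]$. Apply Lemma 1 with $Y=(t,i,s_t,y_{<i})$ and $B=y_i$. All factors are estimated within $\delta$, except with probability $P^2\delta$. A realised bit has conditional probability below $\alpha$ with probability at most $\alpha$. So, except with further probability $P^2\alpha$, all factors are at least $\alpha$, and every $u_t$ is obtained with relative error at most $2P\delta/\alpha$.

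We next estimate $Q_t(a)/u_t$, where $a$ is the action with index $i$. The second sampler runs $\pi$ up to $s_t$ and tosses a fair bit $B$. It plays $\pi(s_t)$ if $B=0$ and $a$ if $B=1$, and then follows $\pi$. Let $Y$ consist of $t,i,s_t$ and the outcome. By Bayes' rule,
$$v:=\Pr[B=1\mid Y]=\frac{Q_t(a)}{u_t+Q_t(a)},\qquad \frac{Q_t(a)}{u_t}=\frac v{1-v}.$$
The actual history follows the branch $B=0$, so all the values $v$ are estimated within $\delta$, except with probability $2P^2\delta$. Summing over outcomes gives $\mathbb E[Q_t(a)/u_t\mid s_t]\le1$. Hence all ratios are at most $1/\alpha$, except with probability $P^2\alpha$. In that case $1-v\ge\alpha/2$, and each ratio is obtained within $8\delta/\alpha^2$.

The product of the two estimates is within $12P\delta u_t/\alpha^2\le\varepsilon u_t$ of $Q_t(a)$. The total failure probability is at most $3P^2\delta+2P^2\alpha\le\varepsilon$. ∎

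### 3.2 Hiding the number of ways to reach an outcome

For the rest of Section 3, $g$ is one-way on $I$. For a function $\varphi$, write
$$S_\varphi(x)=\log_2|\varphi^{-1}(\varphi(x))|.$$
We first make this quantity slightly unpredictable, even when $x$ is known.

**Lemma 2.** There are a polynomial-time function $\varphi$ on $M_0=\mathrm{poly}(n)$ bits and a function $\chi:\{0,1\}^{M_0}\to\{-1,0,1\}$ such that, for uniform $x$:

1. $\mathbb E[\chi(x)S_\varphi(x)]\ge\beta:=1/(64n)$;
2. $\mathbb E[\chi(x)T(x)]$ is negligible on $I$ for all polynomial-size circuits $T$ with values in $[-1,1]$.

*Proof.* Encode the values of $g$ on $n$-bit inputs by strings of one length. Let $J$ be the power of two with $n<J\le2n$. A key $\kappa$ consists of:

- a uniform $i\in\{0,\dots,J-1\}$;
- a uniform $\mathbb F_2$-linear map $G$ from $n$ bits to $i+2$ bits;
- a uniform linear map $G'$ to $n+2$ bits, used to define $F_\kappa(w)=G'(g(w),Gw)$.

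The maps are cut from random matrices of the largest size needed, so keys have a fixed length.

Call $w$ *isolated* if $\lceil S_g(w)\rceil=i$ and no other input has the same image under $F_\kappa$. Fix $w$ and condition on the right $i$. Another input shares the pair $(g(w),Gw)$ with probability at most $2^i/2^{i+2}$. An input with a different pair collides with $w$ under $G'$ with probability at most $2^n/2^{n+2}$. Thus $w$ is isolated with probability at least $1/(2J)\ge1/(4n)$.

Let $x=(\kappa,r,\sigma,y)$, with $r\in\{0,1\}^n$, $\sigma\in\{0,1\}$ and $y\in\{0,1\}^{n+2}$. Define
$$\varphi(x)=\begin{cases}(\kappa,r,0,F_\kappa(w))&\text{if }\sigma=1,\ y=w00\text{ and }\langle r,w\rangle=0,\\ x&\text{otherwise.}\end{cases}$$
Set $\chi(x)=(-1)^{\langle r,w\rangle}$ if $\sigma=0$ and $y=F_\kappa(w)$ for an isolated $w$. Set $\chi(x)=0$ otherwise.

If $\chi(x)=1$ then $S_\varphi(x)=1$, and if $\chi(x)=-1$ then $S_\varphi(x)=0$. Therefore
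$$\mathbb E[\chi S_\varphi]=\Pr[\chi=1]\ge\tfrac12\cdot\tfrac14\cdot\tfrac1{4n}\cdot\tfrac12=\beta.$$

For the second claim we may assume that $T$ has values $\pm1$, since $T$ is the average of $\operatorname{sign}(T-z)$ over $z\in[-1,1]$. We have
$$\mathbb E[\chi T]=\tfrac18\,\mathbb E_{\kappa,w}\Big[\mathbf 1_{w\text{ isolated}}\ \mathbb E_r\big[(-1)^{\langle r,w\rangle}T(\kappa,r,0,F_\kappa(w))\big]\Big].$$
Suppose $|\mathbb E[\chi T]|\ge\delta$. Then at least a fraction $4\delta$ of the pairs $(\kappa,w)$ are *good*: $w$ is isolated and the inner expectation has absolute value at least $4\delta$.

To invert $g$ on a value $z$, draw $\kappa$ and a uniform $v\in\{0,1\}^{i+2}$. Apply Fact 2 to $T(\kappa,\cdot,0,G'(z,v))$ and search the list for a preimage. For fixed $\kappa$, distinct good $w$ give distinct pairs $(g(w),Gw)$. Each of these equals $(z,v)$ with probability at least $2^{i-1-n}2^{-i-2}=2^{-n}/8$. The inversion thus succeeds with probability at least $\delta/4$. Since $g$ is one-way, this cannot hold for an inverse polynomial $\delta$ at infinitely many $n\in I$. ∎

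### 3.3 From counting to erasure

We now turn this uncertainty about a count into uncertainty about whether an action leaves a trace. Actions are encoded in the field $\mathbb F_4$.

**Definition 5 (channel).** A *channel* is a polynomial-time map $Z=C(a;R)$, where $a\in\mathbb F_4$ and $R$ is a string of fair coins. It comes with a *label* $e\in\{\pm1\}$, jointly distributed with $R$ in a way that does not depend on $a$. For a run with input $a$ and output $Z$, put
$$\lambda(a')=\frac{\Pr_{R'}[C(a';R')=Z]}{\Pr_{R'}[C(a;R')=Z]}.$$
The run is *$\eta$-clean* in either of two cases:

- $e=+1$ and $|\lambda(a')-1|\le\eta$ for all $a'$ (the input is *erased*);
- $e=-1$ and $\lambda(a')\le\eta$ for all $a'\ne a$ (the input is *transmitted*).

The channel has *defect* $\eta$ if, for every input, the run is $\eta$-clean with probability at least $1-\eta$.

The label is used only in the analysis and need not be efficiently computable. In the next lemma it is essential that $\gamma$ does not depend on the defect.

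**Lemma 3.** Let $\gamma=\beta^2/(32n^2M_0^2)$. For every inverse polynomial $\eta$, there is a channel with defect $48\eta$ and $\mathbb E[e]=0$ such that all polynomial-size circuits $\mu$ with values in $[-1,1]$ satisfy
$$\mathbb E[(e-\mu(R))^2]\ge\gamma\qquad\text{for large }n\in I.$$

*Proof.* **Construction.** Put $K=\eta^{-5}$ and $L=\log_2K$. Given $N$, let $W$ be the power of two with $nM_0\sqrt N\le W<2nM_0\sqrt N$. Choose a polynomial $N\ge4n^2$ large enough that $(2L+1)/(2W)\le\eta^3$. Put $M=NM_0$, so that $M>W$.

Let $\Phi$ apply $\varphi$ to each block of $x=(x_1,\dots,x_N)$, and write $S(x)=S_\Phi(x)=\sum_iS_\varphi(x_i)$. The channel draws:

- independent uniform $x,x'\in\{0,1\}^M$;
- a uniform $\theta\in\{-W+1,\dots,W\}$;
- uniform $\mathbb F_2$-linear maps $U$, to $M+\theta$ bits, and $V$, to $\mathbb F_4$.

With $\xi_0=(x,\Phi(x'))$, it outputs
$$Z=\big(\theta,\ U,\ V,\ \Phi(x),\ U\xi_0,\ V\xi_0+a\big).$$
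Write $\theta=\lceil\theta^*\rceil$, where $\theta^*$ is uniform in $[-W,W]$, and set
$$\Delta=S(x)-S(x'),\qquad e=\operatorname{sign}(\Delta-\theta^*).$$
Exchanging $x$ with $x'$ and negating $\theta^*$ shows that $\mathbb E[e]=0$.

**Defect.** Fix $x$ and $\theta$. A *candidate* is a pair $\xi=(\tilde x,z)$ with $\Phi(\tilde x)=\Phi(x)$ and $z$ in the range of $\Phi$. Its weight is
$$\omega(\xi)=|\Phi^{-1}(z)|\,2^{\theta-S(x)}.$$
It is *light* if $\omega(\xi)\le1/K$, *heavy* if $\omega(\xi)\ge K$, and *medium* otherwise. For each of these classes $\mathcal C$, let $P_{\mathcal C}$ be the probability over $x'$ that $\xi_0\in\mathcal C$. There are $2^{S(x)}$ choices of $\tilde x$, so
$$2^{-M-\theta}\sum_{\xi\in\mathcal C}\omega(\xi)=P_{\mathcal C}.\tag{1}$$
Since $\omega(\xi_0)=2^{\theta-\Delta}$, a light $\xi_0$ implies $e=+1$ and a heavy $\xi_0$ implies $e=-1$. Also $\mathbb E[P_{\rm medium}]=\Pr[|\theta-\Delta|<L]\le\eta^3$.

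Say that $\xi$ *passes* if $U\xi=U\xi_0$. Up to a factor independent of $a'$, the probability of $Z$ on input $a'$ is
$$\Lambda(a')=\sum_{\xi\text{ passes},\ V\xi+a'=V\xi_0+a}\omega(\xi).$$
Given $x,x',\theta$, each $\xi\ne\xi_0$ passes with probability $2^{-M-\theta}$, and is counted in $\Lambda(a')$ with a quarter of that probability. For fixed $a'$, the latter events are pairwise independent, because distinct nonzero vectors over $\mathbb F_2$ are linearly independent. Each of the following six events has probability at most $\eta$.

1. $\xi_0$ is medium.
2. $\xi_0$ is light and $P_{\rm light}<\eta$.
3. The passing candidates other than $\xi_0$ have total weight above $1/\eta$. By (1), the mean of this weight is at most 1.
4. A heavy candidate other than $\xi_0$ passes. By (1), the expected number of these is at most $1/K$.
5. The passing medium candidates other than $\xi_0$ have total weight above $\eta^2$. By (1), the overall mean of this weight is at most $\eta^3$.
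6. For some $a'$, the contribution to $\Lambda(a')$ of the light candidates other than $\xi_0$ is more than $\eta^2$ away from its conditional mean. By (1), each variance is at most $1/(4K)$, so Chebyshev's inequality gives the bound $1/(K\eta^4)=\eta$.

Assume that none occurs. If $\xi_0$ is heavy, then $\Lambda(a)\ge K$ and $\Lambda(a')\le1/\eta$ for $a'\ne a$, so $\lambda(a')\le\eta$. If $\xi_0$ is light, then its own weight is at most $\eta^2$, and every $a'$ satisfies
$$|\Lambda(a')-P_{\rm light}/4|\le3\eta^2\le12\eta\cdot P_{\rm light}/4.$$
For $\eta\le1/24$ this gives $|\lambda(a')-1|\le48\eta$. The channel therefore has defect $48\eta$.

**Unpredictability.** Whenever $|\Delta|\le W$, we have $\mathbb E[e\mid x,x']=\Delta/W$. By Hoeffding's inequality, $|\Delta|>W$ has probability at most $2\exp(-n^2/2)$.

Put $\Gamma=\sum_i\chi(x_i)$. Independence of the blocks gives
$$\mathbb E[\Gamma\Delta]=N\big(\mathbb E[\chi S_\varphi]-\mathbb E[\chi]\,\mathbb E[S_\varphi]\big).$$
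By Lemma 2, $\mathbb E[\chi]$ is negligible on $I$. Hence $\mathbb E[e\Gamma]\ge N\beta/W$ up to a negligible term, and $\mathbb E[\Gamma^2]\le2N$ for large $n\in I$.

On the other hand, $\mathbb E[\mu(R)\Gamma]$ is negligible on $I$. To see this, fix the block $i$ and the coins outside $x_i$ that maximise $|\mathbb E_{x_i}[\mu(R)\chi(x_i)]|$, and apply Lemma 2. By the Cauchy–Schwarz inequality, for large $n\in I$,
$$\mathbb E[(e-\mu)^2]\ \ge\ \frac{\mathbb E[(e-\mu)\Gamma]^2}{\mathbb E[\Gamma^2]}\ \ge\ \frac{\big(N\beta/(2W)\big)^2}{2N}\ \ge\ \gamma.\qquad∎$$

### 3.4 Making the erasures look random

We amplify this uncertainty by secret sharing [3, 22]. In both rules below, a uniform $\tau\in\mathbb F_4$ is added to the coins, the component channels run independently, and the output is the tuple of their outputs.

- **Majority rule.** Send the three shares $a+\zeta\tau$, for $\zeta\in\mathbb F_4\setminus\{0\}$, through three channels. The label is the majority of their labels.
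- **Sum rule.** Send the shares $\tau$ and $a+\tau$ through two channels. The label is $-1$ exactly when both labels are $-1$.

**Lemma 4.** If the components have defect $\eta$, each rule gives a channel with defect $112\eta$.

*Proof.* We may assume $\eta\le1/112$. All component runs are $\eta$-clean except with probability $3\eta$. The probability of the joint output on input $a'$ is proportional to
$$\sum_{\tau'\in\mathbb F_4}\prod_i\lambda_i\big(\text{share}_i(a',\tau')\big).$$
Replace each $\lambda_i$ by its ideal value: the constant 1 if $e_i=+1$, and the indicator of the true share if $e_i=-1$. This changes the sum by at most $4((1+\eta)^3-1)\le28\eta$.

The ideal sum counts the $\tau'$ consistent with the transmitted shares. It equals 4 for every $a'$ if no share is transmitted, and 1 for every $a'$ if one is. If at least two are transmitted, it equals the indicator of $a'=a$. The ideal ratios are thus those prescribed by the new label, and the actual ratios differ from them by at most $56\eta/(1-28\eta)\le112\eta$. ∎

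The next lemma is the regularity lemma of Trevisan, Tulsiani and Vadhan [24], with the predictor itself added to the tests.

**Lemma 5.** Let $R$ and $e\in\{\pm1\}$ be jointly distributed, let $s$ be a size bound, and let $\nu<1$ be a power of two. There is a function $\mu$ with values in $[-1,1]$ and circuit size $\mathrm{poly}(s,1/\nu)$ such that $\mathbb E[(e-\mu)\mu]\ge-\nu$, and $|\mathbb E[(e-\mu)T]|\le\nu$ for every $\pm1$-valued circuit $T(R)$ of size at most $s$.

*Proof.* Start with $\mu=0$. If a condition fails, then $\mathbb E[(e-\mu)T]>\nu$, where $T$ is a circuit of size at most $s$, the negative of one, or $-\mu$. Replace $\mu$ by $\mu+\nu T$, clipped to $[-1,1]$. This lowers $\mathbb E[(e-\mu)^2]$ by at least $\nu^2$, so there are at most $\nu^{-2}$ updates. Each adds at most one test circuit and exact arithmetic on $O(\nu^{-2}\log(1/\nu))$ bits. ∎

**Proposition 2 (hidden erasure).** For every inverse polynomial $\delta$, there is a channel with defect $\delta$ and $\mathbb E[e]=0$ such that $(R,e)$ and $(R,e^*)$ are $\delta$-indistinguishable on $I$, where $e^*$ is an independent uniform sign.

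*Proof.* Choose $h=O(\log n)$ with $(3/4)^h\cdot2/\gamma\le\delta^2$. Apply the majority rule recursively to depth $h$. At the $3^h$ leaves, use the channel of Lemma 3 with defect at most $\delta/112^h$. This is possible because $\gamma$ does not depend on the defect. The result runs in polynomial time and has defect $\delta$. Its label has mean zero, being a recursive majority of independent uniform signs.

Fix a polynomial-size distinguisher, which we may take to be deterministic. View it as a circuit, of size at most $s$, that reads all the coins and the leaf labels. Apply Lemma 5 to one leaf, with $1/\nu$ polynomial and $\nu\le\min(\gamma/4,\ \delta/3^{h+1})$. For large $n\in I$, Lemma 3 gives
$$\gamma\le\mathbb E[(e-\mu)^2]=1-\mathbb E[\mu^2]-2\,\mathbb E[(e-\mu)\mu]\le1-\mathbb E[\mu^2]+2\nu.$$
Thus $\mathbb E[\mu^2]\le1-\gamma/2$. The constant test gives $|\mathbb E[\mu]|\le\nu$. The function $\mu'=(\mu-\mathbb E[\mu])/(1+\nu)$ therefore has values in $[-1,1]$ and mean zero, with $|\mu'-\mu|\le2\nu$ and $\mathbb E[\mu'^2]\le1-\gamma/2$.

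One leaf at a time, replace the label $e_i$ by a fresh sign whose conditional mean is $\mu'(R_i)$, where $R_i$ denotes the coins of that leaf. Fix everything outside the leaf, and let $T_+(R_i),T_-(R_i)\in\{0,1\}$ be the answers of the distinguisher on the two possible labels. The acceptance probability changes by
$$\tfrac12\big|\mathbb E[(e_i-\mu')(T_+-T_-)]\big|\le\nu/2+\nu.$$
Over all leaves the change is at most $\delta/2$.

After these replacements, consider the conditional mean of each node's label given the coins. If it is $z_1,z_2,z_3$ at three siblings, it is $(z_1+z_2+z_3-z_1z_2z_3)/2$ at their parent. By induction the $z_i$ are independent and centred. Their common second moment $\rho$ thus becomes $\rho'=(3\rho+\rho^3)/4$, and
$$\frac{\rho'}{1-\rho'}=\frac{3+\rho^2}{4+\rho+\rho^2}\cdot\frac{\rho}{1-\rho}\le\frac34\cdot\frac\rho{1-\rho}.$$
At the root, the second moment is at most $(3/4)^h\cdot2/\gamma\le\delta^2$. Jointly with the coins, the root label is then within total variation distance $\delta/2$ of an independent uniform sign. ∎

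*Proof of Theorem 1(ii).* Take the channel of Proposition 2 with $\delta\le\varepsilon/(4m^8)$, and combine $j$ copies by $j-1$ uses of the sum rule. The resulting channel $C$ has defect $\eta=\varepsilon/(4m)$, since $112^j\le m^7$. Its label is $-1$ exactly when all $j$ labels are $-1$, which has probability $q$.

The environment has three phases.

1. For $m$ steps, the agent chooses $a_t\in\{0,1\}\subset\mathbb F_4$, and the action is recorded in the state.
2. The environment tosses and records, one at a time, the coins $R_0,\dots,R_{m-1}$ of $m$ runs of $C$.
3. It replaces the recorded data by $(C(a_t;R_t))_{t<m}$.

Only action 0 is available in the last two phases, and the policy always plays 0. The first phase is deterministic, so all choices have the same $u_t=u$. As the runs are independent, a sequence $(a'_t)_{t<m}$ reaches the observed final state with probability $u\prod_t\lambda_t(a'_t)$.

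Let $\tilde D$ be the set of runs with label $-1$. It has exactly the law of $D^*$. With probability at least $1-\varepsilon/4$, all runs are $\eta$-clean. In that case, the product $\prod_t\lambda_t(a'_t)$ is at most $\eta(1+\eta)^m\le\varepsilon$ if some action in $\tilde D$ is changed, and is within $2m\eta\le\varepsilon$ of 1 otherwise. Since $\mathrm{imp}_t=u(1-\lambda_t(1))$, we also have $D(H)=\tilde D$. This proves (a) and the first claim of (b).

Finally, $H$ is a polynomial-time function of the coins, and $\tilde D$ is a polynomial-time function of the $mj$ labels from Proposition 2. Replacing these labels one at a time by independent uniform signs turns $(H,\tilde D)$ into $(H,D^*)$. Each replacement changes the acceptance probability of a polynomial-size circuit by at most $\delta$, since the other copies can be hard-wired. The total advantage is at most $\varepsilon/4+mj\delta\le\varepsilon$. ∎

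## 4 Consequences

### 4.1 Finding and evaluating explanations

HXP displays only the highest-scoring actions, which may seem much easier than estimating every score. Call a family *selective* if its histories have $m(n)\ge10$ choices and, with probability at least $1/2$, contain one with $\mathrm{imp}_t\ge0.9u_t$. A blind guess finds such a choice with probability at least $1/(2m)$.

**Corollary 3.** The following are equivalent.

1. One-way functions do not exist.
2. Every family has an $\varepsilon$-accurate explainer for every inverse polynomial $\varepsilon$.
3. Every selective family has an explainer that names a choice with $\mathrm{imp}_t\ge0.1u_t$ with probability at least $3/m$.

*Proof.* Theorem 1(i) gives (1)⇒(2). Under (2), naming the choice with the largest estimate of $\mathrm{imp}_t/u_t$ succeeds with probability at least $1/2-\varepsilon\ge3/m$.

If one-way functions exist, apply Theorem 1(ii) with $m=n$, $\varepsilon=n^{-2}$ and $1/m\le q<2/m$. The family is selective, because $1-(1-q)^m-2\varepsilon>1/2$. A choice computed from $H$ belongs to $D^*$ with probability $q$. For large $n\in I$, the explainer therefore succeeds with probability at most $q+2\varepsilon<3/m$. ∎

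If one-way functions exist, the obstruction applies to every polynomial-time procedure for selecting actions, including implementations of B-HXP that use sampling. It also applies to importance predictors trained on correctly labelled histories, since the trained predictor can be wired into a circuit.

Evaluation is affected as well. Consider a polynomial-time fidelity measure that reads a history and a set of actions, uses the simulator as it wishes, and returns a grade in $[0,1]$. In the environment of Theorem 1(ii), for large $n\in I$, its expected grades for the true decisive set and for the blind set $D^*$ differ by at most $\varepsilon$.

### 4.2 Predicates selected from the history

B-HXP decides which features to keep after inspecting a state, so its predicates need not come from a fixed outcome map. To cover such predicates, let a randomised polynomial-time *rule* read $H$ and select a set of features. The predicate fixes these features to their final values, and the explainer receives the set along with $H$. Since $Q_t(a)/u_t$ can now be typically huge, we allow an error of $\varepsilon\max(u_t,Q_t(a))$.

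Theorem 1(ii) still applies, with the rule that selects everything. The condition for a positive answer changes. Say that *NP is easy on average* if, for every NP language, polynomial-time sampler and inverse polynomial $\delta$, polynomial-size circuits decide the language on the sampled instances with error at most $\delta$.

**Proposition 4.** There are $\varepsilon$-accurate explainers in this sense for all families, rules and inverse polynomials $\varepsilon$ if and only if NP is easy on average.

*Proof.* Each $Q_t(a)$ is the fraction of coin strings passing a polynomial-time test. Approximate counting by hashing [23] estimates all these fractions within a factor $1\pm\varepsilon$, with failure probability $\varepsilon/2$, using polynomially many non-adaptive queries to an NP language. Pad the number of queries to a power of two $P$. A uniformly chosen query, for a random history and selection, has a polynomial-time samplable distribution. A circuit with error at most $\varepsilon/(2P)$ on this distribution answers all queries correctly, except with probability $\varepsilon/2$.

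Conversely, take an NP language and a sampler, padded so that instances and witnesses have length $r\ge n$. The environment has one choice.

- Action 0, which the policy plays, leads to $(1^{2r},y)$ with $y$ uniform in $\{0,1\}^{8r}$.
- Action 1 draws uniform $z',w\in\{0,1\}^r$. It leads to $(z',\overline{z'},1^{8r})$ if $w$ is a witness for $z'$, and to the all-zero string otherwise. The bar denotes bitwise complement.

The rule samples an instance $z$. It selects the $r$ positions where $(z,\bar z)$ has a 1, together with $2r$ positions where $y$ has a 1. The latter exist except with exponentially small probability. Then $u_0=2^{-2r}$, and $Q_0(1)/u_0$ is the number of witnesses for $z$. The history is independent of $z$, so both inputs of the explainer can be generated from a given instance. Comparing its estimate of $Q_0(1)$ with $u_0/2$ decides the language on average. ∎

## 5 Related work

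The closest results on history explanation are the worst-case #W[1]- and #P-hardness of exact scores [20, 21]. The hardness results for probabilistic abductive explanations in [1, 25] are also worst-case. These results leave open what can be achieved approximately on the histories an agent produces. The ratios $Q_t(a)/u_t$ are of the kind used in hindsight credit assignment [11], and Haghighat and Janzing [10] argue for a logarithmic scale when explaining rare events.

Theorem 1(i) is an application of distributional inversion [15] and of probability estimation in the style of Impagliazzo and Levin [14]. Hirahara and Nanashima [13] develop these tools for learning. Proposition 4 likewise uses standard arguments [2, 23].

Example 1 uses the hidden-bit idea of Feige, Lapidot and Shamir [6]. Proposition 2 can be read as a one-message erasure transfer from an honest but curious efficient sender to an unbounded receiver. Ostrovsky, Venkatesan and Yung [18] obtained oblivious transfer with an unbounded party from one-way functions, using interaction. Bernstein and Hülsing [4] studied, as a property of hash functions, the difficulty of deciding whether a known input has a second preimage. To our knowledge, Proposition 2 and Theorem 1(ii) are new.

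Their proofs draw on several established ideas. Lemma 2 uses the hashing techniques of [12, 14]. The second copy $x'$ in Lemma 3, which removes the need to know any entropy, is inspired by entropy comparison in statistical zero knowledge [8, 17, 19]. Amplification by recursive majority is due to O'Donnell [16], and the strengthening of imperfect channels by combining copies appears in the work of Crépeau and Kilian [5].

## 6 Conclusion

For polynomial-time environments and observed outcomes, typical histories can always be explained by polynomial-size circuits exactly when one-way functions, in the sense of Definition 4, do not exist. If they exist, a complete record of how an outcome was reached may give no efficiently usable information, beyond an inverse-polynomial advantage, about which actions it depended on.

The hard environment is artificial. Our result does not affect outcomes of inverse-polynomial probability, small state spaces, or the short-window scores that B-HXP computes exactly. It shows that, under the standard cryptographic assumption, a general efficient method cannot relate such scores to full-horizon importance for rare outcomes without further hypotheses on the environment. Finding useful hypotheses is a natural next step. It also remains open whether the inverse-polynomial errors in Theorem 1(ii) can be made negligible starting from an arbitrary one-way function.
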